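\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asp}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sep}{\widetilde{\bm{B}}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Optimal States for Bagged Decision Times:\\ A Short Proof by Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of a state in reinforcement learning with bagged decision times. Gao, Lai, Klasnja, and Murphy showed that no state has a larger optimal value than a dynamical Bayesian sufficient statistic (D-BaSS) of the history. Their proof turns each state into a periodic Markov decision process, develops Bellman equations for such processes, and compares two runs of value iteration. We give a one-page proof that needs none of these steps. Policy iteration never leaves the class of policies based on a D-BaSS, and one telescoping identity shows that its limit is optimal among all history-dependent policies. Neither state has to be Markov, and the D-BaSS need not be minimal. The proof also gives the exact value lost by any other state. This repairs one clause of the original theorem: its condition for a strict loss is sufficient at each state value, but is necessary only when all decision times are considered together.
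\end{abstract}

\section{INTRODUCTION}

A reinforcement learning (RL) agent usually acts on a summary of its history, called a state. With bagged decision times, a bag of $K$ consecutive actions produces one reward, and the dynamics inside a bag are arbitrary. In mobile health, for instance, a bag may be a day with several chances to send a message. Such a problem does not come with a state, so one has to decide what the agent can afford to forget.

\citet{gao2025} propose a dynamical Bayesian sufficient statistic (D-BaSS), a state $S$ that, together with the current action, makes future rewards independent of the history. Their main result, Theorem~4.4, compares a minimal D-BaSS $S$ with a state $U$ that forms a periodic Markov decision process (MDP). It makes three claims. First, given $U=u$, the best $U$-based policy earns no more than the best $S$-based policy. Second, it earns strictly less if and only if no single action is optimal for almost all values of $S$ given $U=u$. Third, nothing is lost when $U$ is also a D-BaSS.

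The original proof has four stages. A path argument is used to show that a D-BaSS has Markov transitions (their Lemma~4.1). These transitions are shown to be the same in every bag (Lemma~4.3). Bellman optimality equations are derived for periodic MDPs (Theorem~4.2, through four more lemmas). Finally, value iteration for $U$ is compared with value iteration for $S$, using Jensen's inequality and a cited convergence theorem.

Our argument rests on one observation. If a policy uses only $S$, then sufficiency says that its Q-function depends only on $S$ and the action. Its greedy improvement therefore uses only $S$ as well, and we can iterate.

\paragraph{Main Contributions}
(1) \textit{Short proof}. We prove the optimality of a D-BaSS from a telescoping sum and a monotone limit. Appendix~\ref{sec:proofs} contains the whole proof, which cites no result on MDPs or causal graphs.
(2) \textit{Generality}. The competing state may be any function of the history, and $S$ need not be minimal. The third claim holds at every decision time, not only at the first.
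(3) \textit{Strictness}. Read at a single time and state value, the ``only if'' part of the second claim is false, as Section~\ref{sec:ex.strict} shows. We prove the ``if'' part as stated, prove the equivalence with all times and values taken together, and give an exact formula for the loss at each $u$.

\section{RELATED WORK}

\paragraph{Markov State Construction}
The usual way to show that a summary of the history is enough for control is to check that it predicts the reward and its own next value, and then to run a dynamic program on it. This is the information state approach \citep{subramanian2022}. \citet{xu2026} give graphical conditions under which a set of variables is Markov and preserves optimal actions over a finite horizon. The D-BaSS, which \citet{gao2025} adapt from \citet{rosas2020}, is only required to predict rewards. Even a minimal D-BaSS need not be an information state (Section~\ref{sec:ex.suff}), so that approach does not directly give the theorem. In contrast, our proof never considers the law of the next state.

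\paragraph{Value-Preserving Abstraction}
An abstraction that preserves the optimal Q-function supports an optimal policy \citep{li2006}, even if the abstract process is not Markov \citep{hutter2016}. These results assume a property of the optimal Q-function, or of the Q-functions of all policies. Here that property has to be derived, and we derive it from a hypothesis on $S$-based policies alone.

\paragraph{Policy Iteration}
Our tools are classical. Policy iteration is due to \citet{howard1960}; see \citet{blackwell1965} for general state spaces. The telescoping identity is a form of the performance difference lemma \citep{kakade2002,murphy2005}. The closest idea to ours is closure of a policy class under policy improvement, which \citet{bhandari2024} use to prove global optimality for policy gradient methods. What we add is the observation that the D-BaSS condition gives such a closure property, so that no MDP has to be built on the state.

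\section{BAGGED DECISION TIMES}

We write $t=(d-1)K+k$ for position $k\in\{1:K\}$ of bag $d\ge1$. The action $A_t$ lies in a set $\cA_k$, and the history $\cH_t$ holds everything observed before $A_t$, including earlier actions and rewards. Bag $d$ ends with a reward $R_d$, and bags are discounted by $\bar\gamma\in[0,1)$. Put
\[
(Y_t,\gamma_t)=\begin{cases}(0,1)&\text{if }k<K,\\ (R_d,\bar\gamma)&\text{if }k=K,\end{cases}
\qquad \eta_t^j=\prod_{i=t}^{j-1}\gamma_i\quad\text{for }j\ge t .
\]
We need only the following part of Definition~3.1 of \citet{gao2025}.

\begin{dfn}[Bagged Decision Times]\label{dfn:bagged}
Bag $d$ depends on earlier bags only through an observed separator $\sep_{d-1}$, and does so in the same way for all $d$. That is, let $X_t$ list $k$, $\sep_{d-1}$, and all that is observed in bag $d$ before $A_t$. Given $(\cH_t,A_t)$, the next observations are drawn from a kernel that depends only on $(X_t,A_t)$. The initial separator $\sep_0$ may take any value.
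\end{dfn}

All spaces are standard Borel, and all functions and kernels are Borel. The action sets are finite, and $\bbE(|Y_t|\mid\cH_t,A_t)\le c$ for a constant $c$. \citet{gao2025} leave such regularity implicit when they sum over actions and invoke the convergence of value iteration. Appendix~\ref{sec:unbounded} relaxes the bound on rewards.

A policy $\pi$ draws $A_t$ from $\pi(\cdot\mid\cH_t)$. Throughout, $h$ denotes a history and $t$ its time, and $\bbE^\pi_h$ is the expectation when $\pi$ is followed from $h$. For a bounded function $W$ of the history, define
\[
\cV^\pi(h)=\sum_{j\ge t}\eta_t^j\,\bbE^\pi_hY_j,
\qquad
TW(h,a)=\bbE\{Y_t+\gamma_tW(\cH_{t+1})\mid\cH_t=h,\,A_t=a\}.
\]
Then $T\cV^\pi$ is the Q-function of $\pi$, and $\cV^\pi(h)=\sum_a\pi(a\mid h)\,T\cV^\pi(h,a)$. Both functions are bounded in absolute value by $c/(1-\bar\gamma)$.

\section{METHODOLOGY}\label{sec:method}

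This section defines sufficient states, gives the two lemmas, and then compares states. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Sufficient States}

A \emph{state} is a function $U$ of the history whose value $U_t=U(\cH_t)$ includes the position $k$. Let $\Pi^U$ be the class of policies of the form $\pi(\cdot\mid U_t)$. Such a policy consists of $K$ decision rules that are reused in every bag. A state is \emph{local} if it is a function of $X_t$, the same function in every bag. The states in Assumptions~2 and~3 of \citet{gao2025} are fixed selections of variables from $X_t$, so they are local.

\begin{dfn}[D-BaSS]\label{dfn:dbass}
A state $S$ is a D-BaSS if $Y_j\indep\cH_t\mid S_t,A_t$ for all $j\ge t$ under each $\pi\in\Pi^S$. That is, for each $t$ and $j$, if we start from $h$, take action $a$, and then follow $\pi$, the law of $Y_j$ is a function of $(S(h),a)$.
\end{dfn}

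The law of a future reward depends on the policy, which the definition in \citet{gao2025} does not name. Their proof applies sufficiency under $S$-based policies, and we have made this explicit. Section~\ref{sec:ex.suff} shows that the theorem fails if sufficiency is required only under actions that ignore the observations. Sufficiency may also be understood as d-separation in the causal graph, or as holding only almost surely. Appendix~\ref{sec:variants} reduces both versions to the same proof.

\begin{asp}\label{asp:S}
The state $S$ is a local D-BaSS.
\end{asp}

This is Assumption~3 of \citet{gao2025} without minimality.

\subsection{Policy Iteration}

\begin{lem}[Telescoping]\label{lem:tel}
For every policy $\pi$ and every bounded $W$,
\[
\cV^\pi(h)-W(h)=\sum_{j\ge t}\eta_t^j\,\bbE^\pi_h\{TW(\cH_j,A_j)-W(\cH_j)\}.
\]
\end{lem}

We use Lemma~\ref{lem:tel} twice. The first use shows that policy iteration increases the value, which leads to the next lemma.

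\begin{lem}\label{lem:pi}
Under Assumption~\ref{asp:S}, there are bounded functions $\cV$ and $\cQ$ such that, for all $h$ and $a$,
\[
T\cV(h,a)=\cQ(S(h),a),\qquad \cV(h)=\max_{a'}\cQ(S(h),a').
\]
\end{lem}

Define the gap of an action and the accumulated gap of a policy by
\[
\Delta(s,a)=\max_{a'}\cQ(s,a')-\cQ(s,a)\ge0,
\qquad
L^\pi(h)=\sum_{j\ge t}\eta_t^j\,\bbE^\pi_h\Delta(S_j,A_j).
\]
The second use of Lemma~\ref{lem:tel}, with $W=\cV$, gives
\begin{equation}\label{equ:loss}
\cV^\pi=\cV-L^\pi\qquad\text{for every policy }\pi .
\end{equation}
Always $L^\pi\ge0$, and $L^\pi=0$ for the policy in $\Pi^S$ that maximizes $\cQ(S_t,\cdot)$. Hence $\cV$ and $\cQ$ are the optimal value function and the optimal Q-function, both over $\Pi^S$ and over all policies.

\subsection{State Construction}

Let $U$ be any state. For each value $u$, fix a probability measure $\mu_u$ on the histories with $U(h)=u$. It plays the role of the conditional law $\bbP(\cdot\mid U_{d,k}=u)$ in \citet{gao2025}, and may come from any bag and any past policy. The quantities to compare are
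\[
\cV^{U*}(u)=\sup_{\pi\in\Pi^U}\int\cV^\pi\,d\mu_u,
\qquad
\cV^{S*}(u)=\sup_{\pi\in\Pi^S}\int\cV^\pi\,d\mu_u .
\]
We omit the index $k$ because $u$ determines it. Call $u$ \emph{ambiguous} if it meets the strictness condition of the original theorem:
\[
\mu_u\Big\{h:\cQ(S(h),a)=\max_{a'}\cQ(S(h),a')\Big\}<1\qquad\text{for all }a\in\cA_k .
\]

\begin{thm}\label{thm:main}
Suppose $S$ satisfies Assumption~\ref{asp:S} and $U$ is any state. Then, for every $u$,
\begin{equation}\label{equ:gap}
\cV^{S*}(u)-\cV^{U*}(u)=\inf_{\pi\in\Pi^U}\int L^\pi\,d\mu_u .
\end{equation}
Moreover, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cV^{U*}(u)\le\cV^{S*}(u)$ for every $u$.
\item The inequality is strict at every ambiguous $u$.
\item Equality holds for every $u$ if $U$ is a local D-BaSS, or if $S$ is a function of $U$.
\item Fix an initial law and a policy $b$ that gives every action positive probability. Let $\mu=\sum_{t\ge1}2^{-t}\,\bbP^b(\cH_t\in\cdot)$ and $\mu_u=\mu(\cdot\mid U=u)$. Then equality holds for almost every $u$ if and only if the ambiguous values have probability zero.
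\end{enumerate}
\end{thm}

Parts (a) and (c) contain the first and third claims of the original theorem, whose states are local. The second case of (c) also admits a nonlocal D-BaSS $U$ from which the minimal one is recovered by the same map in every bag, as the original argument tacitly requires.

Parts (b) and (d) concern the second claim. The original notation treats conditional laws and values as independent of the bag, and in that case mixing over bags in (d) leaves them unchanged. The correct criterion at a single $u$ is read off from \eqref{equ:gap}. Let $\pi\in\Pi^U$ attain $\cV^{U*}(u)$. Then the inequality is strict if and only if $\pi$, started from $\mu_u$, has positive probability of taking an action with $\Delta>0$ at some \emph{present or future} time with positive discount weight.

\section{EXAMPLES}

In both examples $K=2$, the actions are $\pm1$, and the separator is empty. We describe one bag, and omit the bag index and the position component of each state.

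\subsection{A Strict Loss Without Ambiguity}\label{sec:ex.strict}

Nothing is observed before $A_1$. A fair random sign $C$ is observed before $A_2$, and $R=CA_2$. Let $S_1$ be empty and $S_2=C$. This is a D-BaSS, and it is minimal because the law of $R$ given $(\cH_2,A_2)$ determines $C$. Let $U_1$ and $U_2$ be empty. Under any policy in $\Pi^U$, the rewards are independent fair signs, independent of the actions. Thus $U$ satisfies Assumption~2 of \citet{gao2025}. At the first position,
\[
\cV^{U*}(u)=0<\frac1{1-\bar\gamma}=\cV^{S*}(u).
\]
However, $S_1$ is constant, so $u$ is not ambiguous. The loss is incurred one step later.

The pointwise ``only if'' therefore fails. The necessity argument in Appendix~B.6 of \citet{gao2025} identifies $\cV^{U*}$ with a one-step backup of $\cV^{S*}$, which presumes that nothing is lost at later times.

\subsection{What Sufficiency Requires}\label{sec:ex.suff}

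Let $O$ and $\xi$ be independent fair signs. The agent observes $O$ before $A_1$, and $C=\xi\,\mathbf 1\{A_1=O\}$ before $A_2$. The reward is a sign with conditional mean $CA_2$. Again let $S_1$ be empty and $S_2=C$.

If the actions ignore the observations, then $R$ is a fair sign given $(O,A_1)$. Under all such policies $S$ is therefore sufficient, and it is minimal as before. Yet a policy in $\Pi^S$ earns at most $\bbE|C|=1/2$ per bag, whereas the Markov state $X$ earns $1$ by taking $A_1=O$ and $A_2=C$. So sufficiency under these policies alone does not imply part (a).

Now let the conditional mean of $R$ be $C$ instead. Then $R$ is a fair sign given $(O,A_1)$ under every policy, and $S$ is a minimal D-BaSS in the sense of Definition~\ref{dfn:dbass}. But $\bbP(S_2=0\mid\cH_1,A_1)=\mathbf 1\{A_1\ne O\}$ is not a function of $(S_1,A_1)$. Hence $S$ is not an information state, although Theorem~\ref{thm:main} applies to it.

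\section{DISCUSSION}

Value iteration averages a function of the next state, so it calls for an assumption on state transitions. Policy iteration averages the rewards of an actual policy, and these are exactly what a D-BaSS predicts. This is why the Markov property drops out of the proof. Indeed, we use only that the expected return of each $S$-based policy is a function of the state and action. Our result concerns optimal values. An algorithm that learns from observed state transitions may still need those transitions to be Markov.

\begin{thebibliography}{99}

\bibitem[Bhandari and Russo(2024)]{bhandari2024}
J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024. arXiv:1906.01786.

\bibitem[Blackwell(1965)]{blackwell1965}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36:226--235, 1965.

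\bibitem[Gao et~al.(2025)]{gao2025}
D.~Gao, H.-Y. Lai, P.~Klasnja, and S.~A. Murphy. Harnessing causality in reinforcement learning with bagged decision times. In \emph{AISTATS}, 2025. arXiv:2410.14659.

\bibitem[Howard(1960)]{howard1960}
R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem[Hutter(2016)]{hutter2016}
M.~Hutter. Extreme state aggregation beyond Markov decision processes. \emph{Theoretical Computer Science}, 650:73--91, 2016. arXiv:1407.3341.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Li et~al.(2006)]{li2006}
L.~Li, T.~J. Walsh, and M.~L. Littman. Towards a unified theory of state abstraction for MDPs. In \emph{International Symposium on Artificial Intelligence and Mathematics}, 2006.

\bibitem[Murphy(2005)]{murphy2005}
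S.~A. Murphy. A generalization error for Q-learning. \emph{Journal of Machine Learning Research}, 6:1073--1097, 2005.

\bibitem[Rosas et~al.(2020)]{rosas2020}
F.~E. Rosas, P.~A.~M. Mediano, M.~Biehl, S.~Chandaria, and D.~Polani. Causal blankets: Theory and algorithmic framework. In \emph{International Workshop on Active Inference}, 2020.

\bibitem[Subramanian et~al.(2022)]{subramanian2022}
J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Xu et~al.(2026)]{xu2026}
J.~Xu, J.~Maasch, and K.~Gan. From causal graphs to Markovian states: Multi-order state exposure for deep RL. arXiv:2605.07057, 2026.

\end{thebibliography}

\appendix

\section{PROOFS OF THE RESULTS IN SECTION~\ref{sec:method}}\label{sec:proofs}

Ties between actions are broken by a fixed order, so all maximizers and minimizers below are Borel.

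\subsection{Proof of Lemma~\ref{lem:tel}}

\begin{proof}
By the tower property, the $j$th term of the sum equals
$\bbE^\pi_h\{\eta_t^jY_j+\eta_t^{j+1}W(\cH_{j+1})-\eta_t^jW(\cH_j)\}$.
The terms with $t\le j<n$ therefore add up to
\[
\sum_{j=t}^{n-1}\eta_t^j\,\bbE^\pi_hY_j+\eta_t^n\,\bbE^\pi_hW(\cH_n)-W(h).
\]
This tends to $\cV^\pi(h)-W(h)$, since $W$ is bounded and $\eta_t^n\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pi}}\label{sec:proof.pi}

\begin{proof}
\textbf{Step 1.} For each $\pi\in\Pi^S$, there is a function $q^\pi$ with $T\cV^\pi(h,a)=q^\pi(S(h),a)$.

For histories in the first bag, this follows from Definition~\ref{dfn:dbass} by summing the discounted mean rewards. Since $S$ is local, Definition~\ref{dfn:bagged} shows that both sides depend on $h$ only through $X$. Every value of $X$ is a possible history of the first bag, so the same $q^\pi$ serves in all bags. We may take $|q^\pi|\le c/(1-\bar\gamma)$.

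\textbf{Step 2.} Run policy iteration.

Take any $\pi_0\in\Pi^S$, and let $\pi_{n+1}\in\Pi^S$ choose the action that maximizes $q^{\pi_n}(S_t,\cdot)$. With $\cV_n=\cV^{\pi_n}$, we have
\begin{equation}\label{equ:squeeze}
\cV_n(h)\le\max_aT\cV_n(h,a)\le\cV_{n+1}(h)\qquad\text{for all }h .
\end{equation}
The first inequality holds because $\cV_n(h)$ is an average of $T\cV_n(h,\cdot)$. For the second, apply Lemma~\ref{lem:tel} with $\pi=\pi_{n+1}$ and $W=\cV_n$. By Step~1, $\pi_{n+1}$ maximizes $T\cV_n$ at every history, so every term of the sum is nonnegative by the first inequality. Keeping only the term $j=t$ gives the second.

By \eqref{equ:squeeze}, the uniformly bounded functions $\cV_n$ increase to a limit $\cV$, and $T\cV_n\to T\cV$ by bounded convergence. As there are finitely many actions, \eqref{equ:squeeze} gives $\cV(h)=\max_aT\cV(h,a)$ in the limit. Finally, $T\cV(h,a)=\cQ(S(h),a)$ for $\cQ=\limsup_nq^{\pi_n}$.
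\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{equ:loss}, no policy exceeds $\cV$, and the greedy policy in $\Pi^S$ attains it at every history. Thus $\cV^{S*}(u)=\int\cV\,d\mu_u$. Integrating \eqref{equ:loss} and optimizing over $\Pi^U$ gives \eqref{equ:gap}, and (a) follows from $L^\pi\ge0$.

(b) Let $\delta(u,a)=\int\Delta(S(h),a)\,\mu_u(dh)$, so that $u$ is ambiguous exactly when $\min_a\delta(u,a)>0$. For $\pi\in\Pi^U$, the first term of $L^\pi$ alone gives
\[
\int L^\pi\,d\mu_u\ge\sum_a\pi(a\mid u)\,\delta(u,a)\ge\min_a\delta(u,a).
\]

(c) If $U$ is a local D-BaSS, then Lemma~\ref{lem:pi} and \eqref{equ:loss}, applied to $U$, give a policy in $\Pi^U$ that is optimal at every history. If $S$ is a function of $U$, then $\Pi^S\subseteq\Pi^U$. Either way $\cV^{U*}\ge\cV^{S*}$.

(d) The ``only if'' part follows from (b). Conversely, suppose the ambiguous values have probability zero, and let $\alpha\in\Pi^U$ choose the action $\alpha(u)$ that minimizes $\delta(u,\cdot)$. Then $\Delta(S_j,\alpha(U_j))=0$ almost surely under $b$, for every $j$. This stays true if we switch from $b$ to $\alpha$ at a time $t\le j$, because the law of $\cH_j$ then has the density $\prod_{i=t}^{j-1}\mathbf 1\{A_i=\alpha(U_i)\}/b(A_i\mid\cH_i)$ with respect to its law under $b$. Hence $\int L^\alpha\,d\mu=0$, and \eqref{equ:gap} vanishes for almost every $u$.
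\end{proof}

\section{OTHER FORMS OF THE ASSUMPTIONS}\label{sec:variants}

Nothing here is used in Appendix~\ref{sec:proofs}. We check that the same proof covers other ways of making the original assumptions precise.

\subsection{Sufficiency as d-Separation}

Consider a causal directed acyclic graph on the observed variables, with no hidden common causes, whose arrows respect time and repeat from bag to bag. Suppose $S_t$ is a local set of variables such that $S_t\cup\{A_t\}$ d-separates the rest of $\cH_t$ from the future rewards. Delete all arrows into actions, which preserves d-separation.

Let $F_t$ consist of the future rewards and those of their ancestors that are neither actions nor in $\cH_t$. Let $Z_t$ be the set of parents of $F_t$ that lie in $\cH_t$. (A related finite-horizon construction appears in \citealp{xu2026}.) Each member of $Z_t$ starts a directed path through $F_t$ to a future reward, and no later node of this path is in $S_t\cup\{A_t\}$. Hence $Z_t\subseteq S_t$, and $Z$ is local.

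Every parent of $F_t$ lies in $Z_t\cup F_t\cup\{A_t,A_{t+1},\dots\}$. So does every member of $Z_j$ for $j\ge t$, since $F_j\subseteq F_t$. Under a policy in $\Pi^Z$, the variables in $F_t$ and the later actions are thus generated, in time order, from $(Z_t,A_t)$ and fresh randomness. So $Z$ satisfies Assumption~\ref{asp:S}.

As $Z$ is a function of $S$, Lemma~\ref{lem:pi} for $Z$ gives its conclusion for $S$. The proof of Theorem~\ref{thm:main} uses nothing else about $S$, or about the D-BaSS $U$ in part (c). For Figure~1 of \citet{gao2025}, $Z$ is exactly the state proposed there.

\subsection{Almost-Sure Sufficiency}

Suppose $S$ is local, and the independence in Definition~\ref{dfn:dbass} holds only in the usual almost-sure sense, for each initial law and each $\pi\in\Pi^S$. Fix an initial law $\nu$. Under $\nu$ and uniformly random actions, let
\[
\lambda=\sum_{t\ge1}2^{-t}\,\bbP(X_t\in\cdot),\qquad \nu'=\sum_{d\ge1}2^{-d}\,\bbP(\sep_{d-1}\in\cdot).
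\]
Given $\pi\in\Pi^S$, let $\pi^{(m)}\in\Pi^S$ act uniformly with probability $1/m$ at each time, and follow $\pi$ otherwise. Under $\nu'$ and $\pi^{(m)}$, the law of $X_k$ for $k\le K$ has the same null sets as $\lambda$ restricted to position $k$, and every action has positive probability. So $T\cV^{\pi^{(m)}}$ agrees $\lambda$-almost everywhere with a function of $(S,a)$. The policies $\pi^{(m)}$ and $\pi$ can be coupled to agree for any fixed number of steps with probability tending to one, so $T\cV^{\pi^{(m)}}\to T\cV^\pi$. Step~1 of Appendix~\ref{sec:proof.pi} therefore holds outside a $\lambda$-null set.

Step~2 uses countably many policies. Let $N$ be the union of their null sets, and let $G$ be the set of $x\notin N$ from which $X$ almost surely never enters $N$ under uniform actions. Then $\lambda(G)=1$, and from $G$ every action leads almost surely into $G$. The proofs now apply to the histories with $X\in G$, which have probability one under $\nu$ and any policy. The theorem follows for almost every $u$.

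\subsection{Unbounded Rewards}\label{sec:unbounded}

The constant $c$ can be replaced by a finite function $w\ge0$ of the history such that, for all $h$, $a$, $\pi$, and $u$,
\[
\bbE\{|Y_t|+\gamma_tw(\cH_{t+1})\mid\cH_t=h,\,A_t=a\}\le w(h),
\qquad \eta_t^n\,\bbE^\pi_hw(\cH_n)\to0,
\qquad \int w\,d\mu_u<\infty .
\]
Iterating the first condition gives $|\cV^\pi|\le w$ and $|T\cV^\pi|\le w$. The second gives Lemma~\ref{lem:tel} for $|W|\le w$. The rest of Appendix~\ref{sec:proofs} holds with bounds by $w$ in place of constant bounds, and dominated convergence in place of bounded convergence.

\end{document}
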